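# Active Local Learning with Relative Error: Optimal Label Exponents in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An active local learner receives a point $x$ and an unlabeled pool, and buys a few labels to evaluate at $x$ one fixed, nearly optimal hypothesis. For $L$-Lipschitz functions on $[0,1]^d$, Backurs, Blum and Gupta achieved excess error $\epsilon$ with $\tilde O(\epsilon^{-2d-2})$ labels per query. They also estimated the optimal error $\eta$ with $\tilde O(\epsilon^{-2d-4})$ labels.

We study both tasks at accuracy $\gamma\eta+\epsilon$. For every fixed $d$ and every fixed small $\gamma>0$, we show that local learning takes $\tilde\Theta(\epsilon^{-(1-1/d)})$ labels per query and error estimation takes $\tilde\Theta(\epsilon^{-1})$ labels. The bounds hold for arbitrary distributions and do not depend on $L$, and the learned function is exactly $L$-Lipschitz.

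On the line we also determine the dependence on $\gamma$: the two complexities are $\tilde\Theta(\gamma^{-2})$ and $\tilde\Theta(1/(\gamma\epsilon))$. Taking $\gamma=\epsilon$ gives the original additive guarantees and lowers the exponents $4$ and $6$ to the optimal value $2$.

## 1 Introduction

Suppose that unlabeled examples are plentiful, labels are costly, and only a few predictions are wanted. The predictions must nevertheless come from a single good hypothesis in a prescribed class. Backurs, Blum and Gupta (2020), henceforth BBG, called this task *active local learning*. They showed that for $L$-Lipschitz functions the number of labels per prediction need not depend on $L$. They showed the same for estimating the error $\eta$ of the best function in the class.

Their bounds raise two questions. First, what is the right power of $1/\epsilon$? Second, must that power grow without bound with the dimension, even when some Lipschitz function fits the data well?

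We answer both questions at accuracy $\gamma\eta+\epsilon$. This is the additive accuracy of BBG, up to a constant, when $\gamma=\epsilon$ or $\eta=O(\epsilon)$. For fixed $\gamma$ it is a $(1+\gamma)$-approximation with additive slack $\epsilon$. In that case the optimal power is at most one in every dimension.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the remaining questions. The appendices contain the deferred proofs.

## 2 Our Results

The table lists label complexities, with tildes hiding powers of $\log(1/\epsilon)$. Theorem 5 matches every entry of the last column up to such powers.

| Setting | Task | BBG, accuracy $\epsilon$ | This paper, accuracy $\gamma\eta+\epsilon$ |
|---|---|---|---|
| fixed $d,\gamma$ | local learning | $\tilde O(\epsilon^{-2d-2})$ | $\tilde O(\epsilon^{-(1-1/d)})$ (Theorem 1) |
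| $d=1$, $\gamma\ge\epsilon$ | local learning | $\tilde O(\epsilon^{-4})$ | $\tilde O(\gamma^{-2})$ (Theorem 2) |
| fixed $d,\gamma$ | error estimation | $\tilde O(\epsilon^{-2d-4})$ | $\tilde O(\epsilon^{-1})$ (Theorem 3) |
| $d=1$, $\gamma\ge\epsilon$ | error estimation | $\tilde O(\epsilon^{-6})$ | $\tilde O(1/(\gamma\epsilon))$ (Theorem 4) |

On the line, these results strictly strengthen both main theorems of BBG. They also shrink the pool from $O(L\epsilon^{-4}\log(1/\epsilon))$ to $O(L\epsilon^{-2})$. In any fixed dimension, Theorem 3 distinguishes $\eta\le\epsilon$ from $\eta\ge2\epsilon$ with $\tilde O(1/\epsilon)$ labels.

There are two limitations. The power of the logarithm in Theorems 1 and 3 is $O(d/\gamma^2)$. Also, these two theorems do not give purely additive error $\epsilon$ when $\eta\gg\epsilon$.

The main idea is to express Lipschitz regression as a vertex cover problem on a union of complete bipartite graphs with small overlap. We sparsify each of these graphs and solve the sparse problem locally. The obstacle is that membership in the graphs depends on unread labels, and members may be rare. We show that the members that are hard to find can be given up cheaply (Lemma 3). This step produces the exponent $1-1/d$.

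## 3 Related Work

**Active Local Learning and Testing.** BBG is the closest work, and we know of no published improvement of its bounds. We use its model and its randomly shifted partition. Active testing is due to Balcan et al. (2012), and its tolerant form to Blum and Hu (2018). Tao (2025) studies relative error for active monotone classification, where a whole classifier is learned at a cost governed by the width of the input.

**Local Filters.** Saks and Seshadhri (2010) and Jha and Raskhodnikova (2013) repair monotone and Lipschitz functions locally. Lange et al. (2023) give an $\ell_1$ filter with error factor $2$ and a $1.01$-Lipschitz output. Lange, Marcussen and Vasilyan (2026) use local correction to learn properly in Gaussian space. These correctors may evaluate their input anywhere, whereas we can only label points from an arbitrary distribution. Our hubs are the standard two-hop spanner of a grid (see Bhattacharyya et al., 2012), and Lemma 2 adapts the tree-based repair of the first two papers. Our first lower bound combines two valid inputs, in the spirit of the filter lower bounds of Saks and Seshadhri.

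**Property Testing.** Slicing $L_1$ distance into level sets appears in Berman, Raskhodnikova and Yaroslavtsev (2014). The link between monotonicity and vertex cover appears in Fischer et al. (2002).

**Local Computation Algorithms.** Lemma 5 assembles known ideas and is proved only to obtain the form we need. These are local augmenting paths (Nguyen and Onak, 2008; Yoshida, Yamamoto and Ito, 2012), local bipartite covers (Feige, Mansour and Schapire, 2015), and bounds on incoming queries (Azarmehr et al., 2024). Cohen and Roghani (2026) give sharper bounds for bipartite matching.

**Other Tools.** The estimator on the line uses multilevel Monte Carlo (Giles, 2008). Lemma 6 is an exchange argument of the kind used in discrete convex analysis (Murota, 2003).

## 4 Lipschitz Functions

### 4.1 Problem Setup

As in BBG, distances are in the $\ell_\infty$ norm, and $\mathcal F_L$ is the class of $L$-Lipschitz functions $[0,1]^d\to[0,1]$. For a distribution $\mathcal D$ on $[0,1]^d\times[0,1]$, put
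$$\mathrm{err}_{\mathcal D}(f)=\mathbb E|y-f(x)|,\qquad \eta=\min_{f\in\mathcal F_L}\mathrm{err}_{\mathcal D}(f).$$
We write $\mathrm{err}_S$ for the average loss on a sample $S$. The pool consists of independent draws from $\mathcal D$, whose labels are hidden until requested. Throughout, $L\ge1$ and $0<\epsilon\le\gamma\le1/20$.

**Local Learning.** A local learner first fixes a random string, without reading labels. Given $x$, it reads some labels and returns a value $\tilde f(x)$ determined by $x$, the labeled pool and the string. It is a *$(\gamma,\epsilon)$-local learner* if, for every $\mathcal D$, with probability at least $3/4$,
$$\tilde f\in\mathcal F_L\quad\text{and}\quad\mathrm{err}_{\mathcal D}(\tilde f)\le(1+\gamma)\eta+\epsilon .$$

**Error Estimation.** A *$(\gamma,\epsilon)$-estimator* returns $\hat\eta$ with $|\hat\eta-\eta|\le\gamma\eta+\epsilon$ with probability at least $3/4$.

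For both tasks it suffices to bound the expected excess error, or the expected deviation, by $O(\gamma\eta+\epsilon)$ with an absolute constant. Dividing $\gamma$ and $\epsilon$ by a constant and applying Markov's inequality then gives success probability $9/10$.

Let $H=\lceil1/\epsilon\rceil$ and $\ell=\log_2H$. We write $\mathrm{plog}$ for any quantity bounded by $c(d,\gamma)\,\ell^{O(d)}$. Constants in exponents are absolute. An event holds *with high probability* (w.h.p.) if it fails with probability at most $H^{-c}$, where $c$ can be made as large as needed by raising a sampling constant $c_0=c_0(d)$. All union bounds will range over at most $H^{O_d(1)}$ such events.

We use one standard statistical fact. The $1$-Lipschitz $[0,1]$-valued functions on a cube of side $R\ge1$ have sup-norm metric entropy $O_d((R/\delta)^d)$ at scale $\delta$ (Kolmogorov and Tikhomirov, 1961). By Dudley's chaining bound (see von Luxburg and Bousquet, 2004), for any distribution, a sample of size
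$$m_d(R)=O_d\big(R^d\epsilon^{-\max\{d,2\}}\big),\quad\text{with an extra factor }\ell^2\text{ if }d=2,$$
makes the expected supremum over this class of the gap between true and empirical error at most $\epsilon$.

### 4.2 Guarantees for Local Learning

Rescale the domain to $[0,L]^d$, so that "Lipschitz" means $1$-Lipschitz. The preprocessing removes the dependence on $L$.

> **Algorithm 1: Preprocess**
> 1. Draw a pool $S$ of size $m_d(L)$.
> 2. Partition space into cubic cells of side $dH$ by a uniformly shifted grid. Let $p_Q$ be the fraction of $S$ in cell $Q$.
> 3. Let $n_0=m_d(dH)$. Put $S_Q=S\cap Q$ if this has at most $n_0$ points. Otherwise let $S_Q$ consist of $n_0$ independent uniform draws from $S\cap Q$.
> 4. Fix, independently, all the random choices used below.

Let $\eta_Q$ be the least error of a Lipschitz function on $S_Q$, and put $\bar\eta=\sum_Qp_Q\eta_Q$. Empty cells are given the zero function. Lemmas 1–5 are proved in Appendix B.

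**Lemma 1.** *There is a random variable $X\ge0$ with $\mathbb EX\le4\epsilon$ such that $|\bar\eta-\eta|\le X$ and the following holds. For any Lipschitz functions $f_Q:Q\to[0,1]$, the function*
$$\tilde f(x)=\min\{f_Q(x),\mathrm{dist}(x,\partial Q)\}\qquad(x\in Q)$$
*is Lipschitz, and $\mathrm{err}_{\mathcal D}(\tilde f)\le\sum_Qp_Q\,\mathrm{err}_{S_Q}(f_Q)+X$.*

It is therefore enough to evaluate locally, in one cell, a Lipschitz function $f_Q$ with
$$\mathbb E\,\mathrm{err}_{S_Q}(f_Q)\le(1+O(\gamma))\eta_Q+O(\epsilon).\tag{1}$$

**Rounding.** Fix a cell and let $n=|S_Q|$. Move its lowest corner to the origin, multiply coordinates and labels by $H$, and round to the nearest integer. This gives points $x_i\in\{0,\dots,dH^2\}^d$ and labels $y_i\in\{0,\dots,H\}$.

For a Lipschitz function $f$ from this grid to $\{0,\dots,H\}$, let $\mathrm{cost}(f)=\sum_i|f(x_i)-y_i|$. Fix a minimizer $f^*$, of cost $\mathrm{opt}$.

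A grid function $f$ has the Lipschitz extension $\min\{H,\min_z(f(z)+\|x-z\|)\}$ (McShane, 1934). The inner minimum is attained with $\|x-z\|<2$. Indeed, if $\|x-z\|\ge2$, move one step toward $x$ in every coordinate where the gap is at least $1$. The distance drops by $1$ and $f$ rises by at most $1$. So the extension needs at most $4^d$ values of $f$.

Rounding the data changes each loss by at most $1$, and the floor of a Lipschitz function is Lipschitz on the grid. Hence the rescaled extension has error at most $\mathrm{cost}(f)/(nH)+\epsilon$ on $S_Q$, and
$$|\mathrm{opt}/(nH)-\eta_Q|\le2\epsilon.\tag{2}$$

**Vertices.** Let $V=[n]\times[H]$. A vertex $(i,t)$ is *positive* if $t\le y_i$ and *negative* otherwise. It is a *mistake* of $f$ if exactly one of $t\le y_i$ and $t\le f(x_i)$ holds. Thus $f$ has $\mathrm{cost}(f)$ mistakes. Let $C^*$ be the set of mistakes of $f^*$.

Let $\lambda$ range over the $2d$ signed coordinate functions $x\mapsto\pm x^{(k)}$, and put $\phi(x,t)=(t+\lambda(x))_\lambda\in\mathbb Z^{2d}$. In the coordinatewise order,
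$$\phi(x,t)\le\phi(x',t')\iff t'-t\ge\|x-x'\|.\tag{3}$$

**Hubs.** Take a balanced binary search tree on the integer interval $J=[-dH^2,\,dH^2+H]$. Call $h\in J^{2d}$ a *hub of* $z\in J^{2d}$ if each $h_\lambda$ is an ancestor of $z_\lambda$, possibly $z_\lambda$ itself.

The points $z\ge h$ having $h$ as a hub form a box with lowest corner $h$. Let $U_h^+$ be the set of vertices $(i,t)$ with $\phi(x_i,t)$ in this box. Define $U_h^-$ in the same way using $z\le h$. These sets are known without labels. We call $h$ *trivial* if one of them is empty.

The two *sides* of $h$ are
$$P_h=\{\text{positive vertices of }U_h^+\},\qquad N_h=\{\text{negative vertices of }U_h^-\}.$$
If $(i,t)\in P_h$ and $(j,t')\in N_h$ were both outside $C^*$, then (3) would give $f^*(x_i)-f^*(x_j)>t-t'\ge\|x_i-x_j\|$. Therefore
$$P_h\subseteq C^*\quad\text{or}\quad N_h\subseteq C^*\qquad\text{for every hub }h.\tag{4}$$

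Let $K=c(d)\ell^{2d}$ with $c(d)$ large, so that every point has at most $K$ hubs. The next lemma is a local converse of (4).

**Lemma 2.** *Let $\sigma$ select one side of every hub, arbitrarily. There is a Lipschitz grid function $f_\sigma$ all of whose mistakes lie in selected sides. Each value of $f_\sigma$ can be computed from $O(K\ell)$ selections.*

We must therefore select sides with a small union. To sample from a side, we need a known set in which it is not too rare. Put $r=\lceil H^{1-1/d}\rceil$.

**Lemma 3.** *There are random sets $Z_0\subseteq V$ and, for each nontrivial hub, $W_h^\pm\subseteq U_h^\pm$, such that testing $v\in Z_0$ or listing $W_h^\pm$ takes $r\cdot\mathrm{plog}$ labels, and w.h.p.:*

- *(a) $P_h\subseteq W_h^+\cup Z_0$ and $N_h\subseteq W_h^-\cup Z_0$;*
- *(b) $|W_h^+|\le r\cdot\mathrm{plog}\cdot|W_h^+\cap P_h|$ and $|W_h^-|\le r\cdot\mathrm{plog}\cdot|W_h^-\cap N_h|$;*
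- *(c) $|Z_0\setminus C^*|\le\gamma\,\mathrm{opt}+n$.*

**A sparse graph.** The *candidates* of a nontrivial hub $h$ are the elements of the disjoint union $W_h=W_h^+\sqcup W_h^-$. Its *members* are the elements of $W_h^+\cap P_h$ and $W_h^-\cap N_h$. One label decides whether a candidate is a member. Let $w_h$ be the number of members, and put
$$c_h=\frac{|W_h|}{\max\{w_h,1\}},\qquad\delta=\frac\gamma K,\qquad k=\Big\lceil\frac{c_0\ell}{\delta^4}\Big\rceil .$$

A *survey* of $h$ examines the candidates in random order until it has found $k$ members or run out. If it finds the $k$th member at step $s$, set $\hat w_h=k|W_h|/s$. Otherwise set $\hat w_h=w_h$. Fix one survey for each nontrivial hub.

Call $h$ *lopsided* if some side accounts for less than a $2\delta$ fraction of the members found, and call that side *small*. If no member is found, $h$ is lopsided with small side $P_h$. All other nontrivial hubs are *balanced*. Let $Z$ consist of $Z_0$ and the members of all small sides.

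For each balanced hub, mark each pair in $W_h^+\times W_h^-$ independently with probability $\min\{1,k/\hat w_h\}$. The marked pairs of members form a bipartite graph $G_0$ between positive and negative vertices. Let $G$ be its subgraph induced on $V\setminus Z$.

**Lemma 4.** *For any fixed $Z_0\subseteq V$ and $W_h^\pm\subseteq U_h^\pm$, w.h.p.:*

- *(a) $|Z\setminus C^*|\le|Z_0\setminus C^*|+4\gamma\,\mathrm{opt}$, and $\delta^2\sum_{h\text{ balanced}}w_h\le\gamma\,\mathrm{opt}$;*
- *(b) for every vertex cover $C$ of $G$, each balanced hub has a side with fewer than $\delta^2w_h$ members outside $Z\cup C$;*
- *(c) a survey of $h$ reads at most $2kc_h$ labels, each candidate lies in at most $4kc_h$ marked pairs of $h$, and $G_0$ has maximum degree at most $\Delta=4kK$.*

**Lemma 5.** *Let $G$ be a bipartite graph with a given bipartition, maximum degree at most $\Delta$ where $\Delta\ge2$, and minimum vertex cover size $\tau$. There is a membership oracle for a random vertex cover $C$ with $\mathbb E|C|\le(1+2\gamma)\tau$ such that, for some $T=\Delta^{O(1/\gamma^2)}$:*

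- *(a) each call inspects at most $T$ neighbor lists;*
- *(b) if the oracle is called once at every vertex, each fixed list is inspected by at most $T$ calls in expectation.*

Let $C$ be this cover of our graph $G$. By (4), the set $C^*\setminus Z$ covers $G$. So on the event of Lemma 4, taking the expectation over $C$,
$$\mathbb E|Z\cup C|\le|Z|+(1+2\gamma)|C^*\setminus Z|\le(1+6\gamma)\,\mathrm{opt}+|Z_0\setminus C^*|.\tag{5}$$

> **Algorithm 2: Query$(x)$**
>
> In the cell $Q$ containing $x$, let $f_Q$ be the rescaled extension of $f_\sigma$. Return $\min\{f_Q(x),\mathrm{dist}(x,\partial Q)\}$, computing each required selection $\sigma(h)$ as follows.
> 1. If $h$ is trivial, select a side whose set $U_h^\pm$ is empty.
> 2. If $h$ is lopsided, select its small side.
> 3. If $h$ is balanced, run a second, independent survey. Select the side on which it finds fewer members outside $Z\cup C$, breaking ties toward $P_h$.

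**Theorem 1.** *Fix $d\ge1$ and $\gamma$. There is a $(\gamma,\epsilon)$-local learner that uses a pool of size $m_d(L)$ and reads*
$$O_{d,\gamma}\Big(\epsilon^{-(1-1/d)}\,(\log(1/\epsilon))^{O(d/\gamma^2)}\Big)$$
*labels per query in the worst case. Its output always belongs to $\mathcal F_L$.*

**Proof.** We analyze Algorithms 1 and 2.

**Lipschitzness of $\tilde f$.** Once the random string is fixed, $\sigma(h)$ does not depend on the query point. Lemma 2 applies to every $\sigma$, so $\tilde f$ is always Lipschitz by Lemma 1.

**Error Guarantees for $\tilde f$.** Fix a cell and assume the events of Lemmas 3 and 4. The second survey of a balanced hub returns a uniform set of $\min\{k,w_h\}$ members, independent of $Z$ and $C$. By Hoeffding's inequality, w.h.p. it estimates, for each side, the number of members outside $Z\cup C$ to within $\delta^2w_h$. By Lemma 4(b), the selected side then has at most $3\delta^2w_h$ such members.

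The members of small sides lie in $Z$. By Lemma 3(a), so does every vertex of a selected side that is not a member. Lemmas 2 and 4(a) now give
$$\mathrm{cost}(f_\sigma)\le|Z\cup C|+3\gamma\,\mathrm{opt}.$$
The cost never exceeds $nH$, so the failure events add at most $n$ to its expectation. By (5) and Lemma 3(c),
$$\mathbb E\,\mathrm{cost}(f_\sigma)\le(1+10\gamma)\,\mathrm{opt}+2n .$$
Together with (2), this proves (1).

**Label Query Complexity.** To test $v\in Z$, read its label, test $v\in Z_0$, and survey the at most $K$ hubs of which it is a member. To list its neighbors in $G$, also read the labels of its marked partners, and test each of its $G_0$-neighbors for membership in $Z$.

Lemma 3(b) gives $c_h\le r\cdot\mathrm{plog}$. By Lemmas 3 and 4(c), both operations therefore cost $r\cdot\mathrm{plog}$ labels. A selection makes at most $k$ calls to the cover oracle, so w.h.p. it costs $rT\cdot\mathrm{plog}$ labels. If it would exceed this budget, stop and select $P_h$. This changes only the failure events and does not affect Lipschitzness.

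A query needs $O(4^dK\ell)$ selections. Since $\Delta\le\mathrm{plog}$, the stated bound follows. ∎

On the line, a different algorithm has the optimal dependence on $\gamma$. The proof is in Appendix A.

**Theorem 2.** *For $d=1$ there is a $(\gamma,\epsilon)$-local learner that uses a pool of size $O(L/\epsilon^2)$ and reads $O(\gamma^{-2}\log^5(1/\epsilon))$ labels per query. The constants are absolute, the label queries are nonadaptive, and the output always belongs to $\mathcal F_L$.*

### 4.3 Guarantees for Error Estimation

Running the local learner at random points would multiply the number of test points by $r$. We avoid this factor by estimating $|Z\cup C|$ directly. A hub is expensive to survey only when its members are rare, and then few vertices need to survey it.

> **Algorithm 3: Error**
> 1. Run Preprocess. Use $Z_0=\emptyset$ and $W_h^\pm=U_h^\pm$ in place of Lemma 3.
> 2. In one trial, choose a cell $Q$ with probability $p_Q$ and a uniform vertex $v$ of its instance. Using fresh randomness for $Z$, $G$ and $C$, test whether $v\in Z\cup C$.
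> 3. Return the fraction of successes in $\lceil1/(\gamma\epsilon)\rceil$ independent trials.

**Theorem 3.** *Fix $d\ge1$ and $\gamma$. There is a $(\gamma,\epsilon)$-estimator that uses a pool of size $m_d(L)$ and reads $O_{d,\gamma}\big(\epsilon^{-1}(\log(1/\epsilon))^{O(d/\gamma^2)}\big)$ labels.*

**Proof.** Condition on the cells and their samples.

**Accuracy.** On the event of Lemma 4, select empty sides of trivial hubs, small sides of lopsided hubs, and the sides given by Lemma 4(b) for balanced hubs. Lemmas 2 and 4(a) show that $\mathrm{opt}\le|Z\cup C|+\gamma\,\mathrm{opt}$. With (2) and (5), the success probability $\mu$ of a trial satisfies $|\mu-\bar\eta|=O(\gamma\bar\eta+\epsilon)$.

The output has standard deviation at most $\sqrt{\mu\gamma\epsilon}\le\gamma\mu+\epsilon$. Averaging over the preprocessing and using Lemma 1 gives $\mathbb E|\hat\eta-\eta|=O(\gamma\eta+\epsilon)$.

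**Label Query Complexity.** On the event of Lemma 4, testing $v\in Z$ costs at most
$$z(v)=1+2k\sum_{h:\ v\text{ is a member of }h}c_h .$$
Since $w_hc_h\le|W_h|$ and $\sum_h|W_h|\le2K|V|$, we have $\sum_vz(v)\le(1+4kK)|V|$.

Listing the neighbors of $v$ costs at most $3z(v)$ plus the sum of $z(u)$ over its $G_0$-neighbors $u$. These costs total at most $(3+\Delta)\sum_vz(v)\le|V|\cdot\mathrm{plog}$.

By Lemma 5(b), a trial at a uniform vertex thus has expected cost $T\cdot\mathrm{plog}$. The failure event adds at most $1$, because a trial reads at most $n_0$ distinct labels. Abort if the total exceeds twenty times the resulting bound on its expectation. This loses probability at most $1/20$. ∎

The corresponding result on the line is also proved in Appendix A.

**Theorem 4.** *For $d=1$ there is a $(\gamma,\epsilon)$-estimator that uses a pool of size $O(L/\epsilon^2)$ and reads $O((\gamma\epsilon)^{-1}\log^6(1/\epsilon))$ labels, with absolute constants. In particular, $\tilde O(\epsilon^{-2})$ labels suffice for additive error $\epsilon$.*

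## 5 Lower Bounds

**Theorem 5.** *The following hold for every $d\ge1$, every $L\ge1$ and every pool size, even with adaptive label queries.*

- *(a) A $(\gamma,\epsilon)$-local learner needs $\Omega_d(\epsilon^{-(1-1/d)})$ labels per query in the worst case.*
- *(b) It also needs $\Omega(\gamma^{-2})$ labels per query.*
- *(c) A $(\gamma,\epsilon)$-estimator needs $\Omega(1/(\gamma\epsilon))$ labels.*

**Proof.** (a) For $d=1$ this follows from (b), so let $d\ge2$ and work in the rescaled domain. Put
$$j=\lfloor(17\epsilon)^{-1/d}\rfloor,\qquad s=\frac1{4j},\qquad\Gamma=\{s,2s,\dots,js\}^{d-1},\qquad m=j^{d-1}.$$
Let $x$ be uniform on $A\cup B$, where $A=\{0\}\times\Gamma$ and $B=\{1/2\}\times\Gamma$. Every point of $A$ is at distance exactly $1/2$ from every point of $B$.

Start with the label $1/4$ on $A$ and $3/4-s$ on $B$. For $a\in A$ and $b\in B$, define three labelings:

- $Y_a$ lowers the label at $a$ by $s$.
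- $Y_b$ raises the label at $b$ by $s$.
- $Y_{ab}$ does both.

The labelings $Y_a$ and $Y_b$ are Lipschitz, so they have $\eta=0$. A function with error at most $\epsilon$ is within $2m\epsilon<s/2$ of every label.

Choose $a$ and $b$ independently and uniformly. Run a learner with budget $q$ under all three labelings, with the same pool locations and random string. Each of these events has probability at least $3/4$:

- under $Y_a$, $\tilde f(a)<1/4-s/2$;
- under $Y_b$, $\tilde f(b)>3/4-s/2$;
- under $Y_{ab}$, $\tilde f$ is Lipschitz.

The query at $a$ under $Y_a$ is independent of $b$, so it reads a label at $b$ with probability at most $q/m$. If it does not, it gives the same answer under $Y_{ab}$. The symmetric statement holds for the query at $b$.

If both answers carry over and the first two events hold, then $\tilde f(b)-\tilde f(a)>1/2$ under $Y_{ab}$, which contradicts the third event. Hence $3/4+2q/m\ge1$, and $q\ge m/8$.

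(b) Put all mass on one point $x$, with Bernoulli labels of mean $1/2\pm2\gamma$. A prediction at $1/2$ or on the wrong side of it has excess error at least $2\gamma>\gamma\eta+\epsilon$. So the learner distinguishes two coins whose Kullback–Leibler divergence is $O(\gamma^2)$. By Pinsker's inequality, this takes $\Omega(\gamma^{-2})$ labels.

(c) Again use one point, with Bernoulli labels of mean $p=\epsilon/(4\gamma)$ or $p'=p+4\epsilon$. Both means are below $1/2$, so $\eta$ equals the mean. The two allowed deviations sum to less than $4\epsilon$, so the estimator distinguishes the coins. Their divergence is at most $(p'-p)^2/(p(1-p))=O(\gamma\epsilon)$. ∎

Part (a) uses accuracy only when $\eta=0$. It therefore holds with any finite approximation factor in place of $1+\gamma$.

## 6 Conclusion

At any fixed relative accuracy, the label exponent is $1-1/d$ for local learning and $1$ for error estimation. On the line, both complexities are now known up to logarithms over the whole range from relative to additive error. We have not determined the dependence on $\gamma$ for $d\ge2$. Our use of the $2d$ facets of the $\ell_\infty$ ball also leaves the Euclidean case open.

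## Appendix A: One Dimensional Case

Run Algorithm 1 and sort the sample of a cell as $x_1\le\dots\le x_n$, without rounding. Here $n\le n_0=O(\epsilon^{-3})$. For an index interval $I$, a vector $f\in[0,1]^I$ is *Lipschitz* if $|f_{i+1}-f_i|\le x_{i+1}-x_i$ throughout $I$. Such a vector extends to a Lipschitz function by linear interpolation, with constant values beyond the ends.

If $|I|\ge2$, cut $I$ into two nearly equal halves between indices $c$ and $c+1$. A vector is *split-Lipschitz* if it is Lipschitz on each half. A vector $u\in\mathbb R^I$ is *tapered* if, on each half, it is either nonnegative or nonpositive and $|u_i|$ does not increase away from the cut.

For $\alpha\in(0,1]$, let $m=\lceil c_0\ell/\alpha^2\rceil$. An *$\alpha$-sample* keeps each $i\in I$ independently with probability
$$q_i=\min\Big\{1,\frac m{1+|i-c|}\Big\}.$$
Put $\omega_i=1/q_i$ if $i$ is kept and $\omega_i=0$ otherwise, and define
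$$\Phi(f)=\sum_{i\in I}|f_i-y_i|,\qquad\hat\Phi(f)=\sum_{i\in I}\omega_i|f_i-y_i| .$$
W.h.p. the sample has $O(\ell^2/\alpha^2)$ points. A larger sample is replaced by the empty one and counted as a failure. Ties between minimizers are broken by a fixed rule.

Both theorems rest on the following lemmas, which are proved at the end of this appendix.

**Lemma 6.** *For split-Lipschitz $f,g$ there is a tapered $u$ such that $g+u$ and $f-u$ are split-Lipschitz, lie coordinatewise between $f$ and $g$, and agree on $\{c,c+1\}$ with $f$ and $g$ respectively. Moreover,*
$$\hat\Phi(g+u)+\hat\Phi(f-u)\le\hat\Phi(f)+\hat\Phi(g).$$

**Lemma 7.** *For a fixed vector $f$, w.h.p. every tapered $u$ satisfies*
$$\big|(\hat\Phi-\Phi)(f+u)-(\hat\Phi-\Phi)(f)\big|\le\alpha\big(\Phi(f+u)+\Phi(f)\big).$$

**Proof of Theorem 2.** Put $\alpha=\gamma/\ell$. We fix the values recursively, starting from $I=[n]$. Let $\mathcal F_I$ be the set of Lipschitz vectors on $I$ that are compatible with the values already fixed just outside $I$.

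If $|I|=1$, read the label and choose the best feasible value. If $|I|\ge2$, take an independent $\alpha$-sample and let $\hat f$ minimize $\hat\Phi$ over $\mathcal F_I$. Fix the values $\hat f_c$ and $\hat f_{c+1}$, and recurse on $\{i\in I:i<c\}$ and $\{i\in I:i>c+1\}$. The restrictions of $\hat f$ show that both subproblems are feasible, so the final vector is always Lipschitz.

Condition on the earlier samples, and let $f^\circ$ minimize $\Phi$ over $\mathcal F_I$. Apply Lemma 6 to $(\hat f,f^\circ)$. Both $f^\circ+u$ and $\hat f-u$ lie in $\mathcal F_I$, because the boundary conditions only confine single coordinates to intervals. The optimality of $\hat f$ gives $\hat\Phi(f^\circ+u)\le\hat\Phi(f^\circ)$. By Lemma 7, w.h.p.
$$\Phi(f^\circ+u)\le\frac{1+\alpha}{1-\alpha}\,\Phi(f^\circ).$$

The vector $f^\circ+u$ takes the two newly fixed values, and the intervals at one depth are separated by fixed indices. So each depth multiplies the least total loss of a Lipschitz completion by at most $(1+\alpha)/(1-\alpha)$. There are $O(\ell)$ depths, which proves (1).

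A query needs the values at no more than two indices. These depend on $O(\ell)$ samples, each of size $O(\ell^4/\gamma^2)$ and chosen without labels. ∎

**Proof of Theorem 4.** In each cell, halve $[n]$ recursively down to singletons. Internal nodes occur at depths $0,\dots,D-1$, where $D=\lceil\log_2n_0\rceil$. Let $\mathrm{opt}(I)$ be the least value of $\Phi$ over Lipschitz vectors on $I$. For a node $I$ with halves $I',I''$, define
$$\mu(I)=\mathrm{opt}(I)-\mathrm{opt}(I')-\mathrm{opt}(I'').$$
Then $0\le\mu(I)\le\mathrm{opt}(I)\le|I|$. Singletons have optimum zero, so summing over internal nodes gives
$$\sum_I\mu(I)=n\eta_Q,\qquad\sum_I\mathrm{opt}(I)\le Dn\eta_Q.\tag{6}$$

*Estimating one term.* Let $f^\circ$ and $g^\circ$ minimize $\Phi$ over Lipschitz and split-Lipschitz vectors respectively, so that $\mu(I)=\Phi(f^\circ)-\Phi(g^\circ)$. Let $\hat f$ and $\hat g$ be the corresponding minimizers of $\hat\Phi$ for an $\alpha$-sample, and put $\hat\mu=\hat\Phi(\hat f)-\hat\Phi(\hat g)$.

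Apply Lemma 6 to $(f^\circ,\hat g)$ and Lemma 7 at $f^\circ$. Since $\hat g+u$ is Lipschitz and $\Phi(f^\circ-u)\ge\Phi(g^\circ)$,
$$\hat\mu\le\hat\Phi(\hat g+u)-\hat\Phi(\hat g)\le\hat\Phi(f^\circ)-\hat\Phi(f^\circ-u)\le(1+\alpha)\Phi(f^\circ)-(1-\alpha)\Phi(g^\circ).$$
Next apply Lemma 6 to $(\hat f,g^\circ)$, obtaining $u'$, and Lemma 7 at $g^\circ$. Since $g^\circ+u'$ is Lipschitz,
$$\hat\mu\ge\hat\Phi(\hat f)-\hat\Phi(\hat f-u')\ge\hat\Phi(g^\circ+u')-\hat\Phi(g^\circ)\ge(1-\alpha)\Phi(f^\circ)-(1+\alpha)\Phi(g^\circ).$$

Let $\hat\mu_j(I)$ be this estimate for $\alpha=2^{-j}$, clipped to $[0,|I|]$, and put $\hat\mu_{-1}=0$. For $j\ge0$ it costs $O(4^j\ell^2)$ labels, and w.h.p.
$$|\hat\mu_j(I)-\mu(I)|\le2^{1-j}\,\mathrm{opt}(I).\tag{7}$$

*Combining the terms.* Let $b=\lceil\log_2(D/\gamma)\rceil$. A trial at level $j\in\{0,\dots,b\}$ chooses a cell with probability $p_Q$, a uniform index in it, and a uniform depth in $\{0,\dots,D-1\}$. If an internal node $I$ at that depth contains the index, the trial returns
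$$Y_j=D\,\frac{\hat\mu_j(I)-\hat\mu_{j-1}(I)}{|I|}.$$
Otherwise it returns $0$.

Node $I$ is chosen with probability $p_Q|I|/(Dn)$. By (6) and (7), the telescoping sum satisfies
$$\Big|\sum_{j=0}^b\mathbb EY_j-\bar\eta\Big|\le2\gamma\bar\eta+\epsilon .$$
We always have $|Y_j|\le D$, and w.h.p. $|Y_j|\le6D2^{-j}\mathrm{opt}(I)/|I|$. The ratio $\mathrm{opt}(I)/|I|$, taken as $0$ when there is no node, is at most $1$ and has mean at most $\bar\eta$ by (6). Since $4^b\le H^{O(1)}$, the failure events are negligible, and
$$\mathbb EY_j^2=O\big(D^24^{-j}(\bar\eta+\epsilon)\big).$$

Average $\lceil(b+1)D^24^{-j}/(\gamma\epsilon)\rceil$ independent trials at each level $j$, and let $\hat\eta$ be the sum of the averages. Its variance is $O(\gamma\epsilon(\bar\eta+\epsilon))$. With Lemma 1, this gives $\mathbb E|\hat\eta-\eta|=O(\gamma\eta+\epsilon)$.

The number of labels is $O(\ell^6/(\gamma\epsilon)+4^b\ell^2)$. This is $O(\ell^6/(\gamma\epsilon))$ because $\epsilon\le\gamma$. ∎

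**Proof of Lemma 6.** Let $e=f-g$. Set $u_c=e_c$ and $u_{c+1}=e_{c+1}$. Moving outward from an index $i'$ to the next index $i$, set
$$u_i=\mathrm{median}(0,u_{i'},e_i).$$
Then $u$ is tapered, and $u_i$ lies between $0$ and $e_i$. Thus $g_i+u_i$ and $f_i-u_i$ lie between $f_i$ and $g_i$ and have the same sum. Convexity of the loss gives the stated inequality.

For the Lipschitz constraints, consider a half on which $u\ge0$; the other case is symmetric. If $u_i=u_{i'}$, the increments are unchanged. Otherwise $u_i=\max\{e_i,0\}<u_{i'}\le e_{i'}$, so
$$e_i-e_{i'}\le u_i-u_{i'}<0 .$$
The increments of $g+u$ and $f-u$ then lie between those of $f$ and $g$. ∎

**Proof of Lemma 7.** Since $\|u\|_1\le\Phi(f+u)+\Phi(f)$, it suffices to bound the left side by $\alpha\|u\|_1$. By symmetry, consider one half on which $u\ge0$. Its contribution is
$$\int_0^\infty\sum_{i:\,u_i>t}(\omega_i-1)\,\mathrm{sgn}(f_i+t-y_i)\,dt .$$
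The set $\{i:u_i>t\}$ consists of the $p$ indices of that half nearest the cut, for some $p\le n$. The vector of signs takes at most $2n+1$ values as $t$ varies.

For fixed $p$ and fixed signs, the summands are independent and centered. Each has magnitude and variance at most $2p/m$. By Bernstein's inequality, their sum exceeds $\alpha p$ in absolute value with probability at most $2e^{-\alpha^2m/6}$. Take a union bound over these $O(n^2)$ choices and integrate over $t$. ∎

## Appendix B: High Dimensional Case

**Proof of Lemma 1.** Within a cell, $\tilde f$ is a minimum of Lipschitz functions. If $x$ and $x'$ lie in different cells, both values lie in $[0,\|x-x'\|]$. So $\tilde f$ is Lipschitz.

Let $X_0$ be the fraction of $S$ within distance $1$ of a cell boundary. Then $\mathbb EX_0\le2d/(dH)\le2\epsilon$. Put
$$X=X_0+\sup_f|\mathrm{err}_{\mathcal D}(f)-\mathrm{err}_S(f)|+\sum_Qp_Q\sup_f|\mathrm{err}_{S\cap Q}(f)-\mathrm{err}_{S_Q}(f)|,$$
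with suprema over Lipschitz $[0,1]$-valued functions. The choice of $m_d$ gives $\mathbb EX\le4\epsilon$.

The error bound holds because $\tilde f=f_Q$ at distance at least $1$ from the boundary. Applying it to minimizers $f_Q$ gives $\eta\le\bar\eta+X$. Restricting a minimizer of $\mathrm{err}_{\mathcal D}$ to each cell gives $\bar\eta\le\eta+X$. ∎

**Proof of Lemma 2.** Write $\sigma(h)=0$ if $P_h$ is selected and $\sigma(h)=1$ if $N_h$ is selected.

For $s:J\to\{0,1\}$, define $\mathcal Rs$ recursively along the search tree. If $o$ is the root, let
$$\mathcal Rs(a)=\begin{cases}\max\{s(o),\mathcal R_{\rm left}s(a)\}&a<o,\\ s(o)&a=o,\\ \min\{s(o),\mathcal R_{\rm right}s(a)\}&a>o,\end{cases}$$
where the subscripts refer to the two subtrees. Induction gives three properties:

1. $\mathcal Rs(a)$ is nonincreasing in $a$ and nondecreasing in $s$.
2. It depends only on the values of $s$ at the ancestors of $a$.
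3. If it is $0$, some ancestor $a'\le a$ has $s(a')=0$. If it is $1$, some ancestor $a'\ge a$ has $s(a')=1$.

Apply $\mathcal R$ to $\sigma$ along each of the $2d$ coordinates in turn, and call the result $F$. Since $\mathcal R$ is nondecreasing in its input, each step preserves monotonicity in the earlier coordinates. So $F$ is nonincreasing.

By property 2, $F(z)$ depends only on the hubs of $z$. By property 3, applied once per coordinate, $F(z)=0$ implies $\sigma(h)=0$ for some hub $h\le z$ of $z$. Likewise $F(z)=1$ implies $\sigma(h)=1$ for some hub $h\ge z$ of $z$.

Let $f_\sigma(x)$ be the number of $t\in[H]$ with $F(\phi(x,t))=1$. Then $t\le f_\sigma(x)$ exactly when $F(\phi(x,t))=1$, so binary search computes $f_\sigma(x)$ from $O(\ell)$ values of $F$. By (3) and monotonicity, $f_\sigma(x')\ge f_\sigma(x)-\|x-x'\|$, so $f_\sigma$ is Lipschitz.

A positive mistake has $F=0$ and therefore lies in a selected $P_h$. A negative mistake has $F=1$ and lies in a selected $N_h$. ∎

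The next proof combines two kinds of sampling. Uniform sampling finds vertices that are not too rare. Sampling along thin tubes finds rare vertices lying well below the graph of $f^*$, unless many mistakes of $f^*$ lie in the same tube.

**Proof of Lemma 3.** We construct $W_h^+$ and the positive part of $Z_0$. The substitution $t\mapsto H+1-t$, $y\mapsto H-y$, $f^*\mapsto H-f^*$ reverses the order (3) and exchanges signs, so the same construction handles the negative part. Put $\beta=\gamma/(8K)$.

**Canonical sets.** For a signed coordinate $\lambda$, let
$$\psi_\lambda(x)=(\lambda'(x)-\lambda(x))_{\lambda'\ne\lambda}\in\mathbb Z^{2d-1}.$$
Subdivide the range of each coordinate dyadically. A *canonical set of type $\lambda$* is a nonempty set of the form
$$M=\{i:\psi_\lambda(x_i)\text{ lies in a given product of dyadic intervals}\}$$
whose points $x_i$ have diameter at most $2H$.

As in a range tree, every index lies in at most $K$ canonical sets in total. Also, any set of diameter at most $2H$ defined by a box in the coordinates $\psi_\lambda$ is a disjoint union of at most $K$ canonical sets of type $\lambda$.

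**Groups and quantiles.** Fix $M$ of type $\lambda$. Split it into *tubes* by a grid of side $r$ in the $d-1$ coordinates not used by $\lambda$. There are at most $(2H/r+2)^{d-1}=O_d(r)$ tubes. Sort each tube by decreasing $\lambda(x_i)$.

The *groups* of $M$, each with a threshold, are:

- the whole set $M$, with threshold $\theta_M=\beta/r$;
- in each tube, the prefixes $B$ of lengths $1,2,4,\dots$ and the whole tube, with threshold $\theta_B=\beta$.

Give index $i$ the *key* $\kappa_i=y_i+\lambda(x_i)$. From each group $B$, sample $\lceil c_0\ell/\theta_B\rceil$ indices with replacement. Let $a_B$ be the largest integer $a$ such that at least a $\theta_B/2$ fraction of the sample has key at least $a$. By Chernoff's bound, w.h.p. every group satisfies
$$|\{i\in B:\kappa_i\ge a_B\}|\ge\tfrac14\theta_B|B|,\qquad|\{i\in B:\kappa_i>a_B\}|\le\theta_B|B|.\tag{8}$$
Computing all the quantiles of one canonical set takes $r\cdot\mathrm{plog}$ labels.

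A positive vertex $(i,t)$ with $i\in M$ is *hidden by $M$* if $t+\lambda(x_i)>a_B$ for every group $B$ of $M$ containing $i$. Put in $Z_0$ every vertex hidden by some canonical set. Testing membership involves at most $K$ canonical sets.

**Proof of (c).** Fix $M$ and consider the vertices $(i,t)$ that it hides and that lie outside $C^*$. They satisfy $t\le y_i$ and $t\le f^*(x_i)$.

Their indices have $\kappa_i>a_M$, so by (8) there are at most $\beta|M|/r$ such indices. Hence at most $\beta|M|$ of these vertices have $t>f^*(x_i)-r$.

Call the remaining ones *deep*. Fix a tube and an integer $a$, and consider the deep vertices in that tube with $t+\lambda(x_i)=a$. If there are any, let $(i,t)$ be the one that comes last in the tube, at position $p$. The shortest prefix group $B$ containing $i$ has size at most $2p$, and $a>a_B$. By (8), at most $2\beta p$ of the first $p$ indices have key at least $a$. In particular, there are at most $2\beta p$ deep vertices under consideration.

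Every $j$ among the first $p$ indices satisfies $\|x_j-x_i\|\le\lambda(x_j)-\lambda(x_i)+r$. Since $t\le f^*(x_i)-r$,
$$f^*(x_j)\ge f^*(x_i)-r+\lambda(x_i)-\lambda(x_j)\ge a-\lambda(x_j).$$
At least $(1-2\beta)p$ of these indices have key below $a$. For each of them,
$$y_j<a-\lambda(x_j)\le f^*(x_j),$$
so $(j,a-\lambda(x_j))$ is a vertex of $C^*$.

Distinct choices of the tube and of $a$ yield distinct vertices of $C^*$, and $2\beta/(1-2\beta)\le4\beta$. Therefore $M$ hides at most
$$\beta|M|+4\beta\,|C^*\cap(M\times[H])|$$
vertices outside $C^*$. Summing over $M$ gives at most $\beta Kn+4\beta K\,\mathrm{opt}\le(n+\gamma\,\mathrm{opt})/2$. Adding the negative part proves (c).

**Construction of $W_h^+$.** Let $h$ be nontrivial, and fix $(j,t')\in U_h^-$. The least integer $t$ with $\phi(x_i,t)\ge h$ is
$$e_i=\max_\lambda\,(h_\lambda-\lambda(x_i)).$$
By (3), $e_i\ge t'+\|x_i-x_j\|$. Thus $e_i\ge1$, and the points occurring in $U_h^+$ have diameter at most $2H$.

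Assign $i$ to the first $\lambda$, in a fixed order, that attains the maximum. For each integer $0\le s\le\log_2H$, let
$$R_{\lambda,s}=\{i\text{ assigned to }\lambda:\ (i,e_i+2^s-1)\in U_h^+\}.$$
This set is defined by a box in the coordinates $\psi_\lambda$, because each of its conditions bounds individual coordinates:

- The assignment compares $\lambda'(x_i)-\lambda(x_i)$ with $h_{\lambda'}-h_\lambda$.
- The $\lambda'$ coordinate of $\phi(x_i,e_i+2^s-1)$ equals $h_\lambda+2^s-1+\lambda'(x_i)-\lambda(x_i)$.
- The condition $e_i+2^s-1\le H$ bounds $-2\lambda(x_i)$, which is the coordinate for $\lambda'=-\lambda$.

Decompose $R_{\lambda,s}$ into at most $K$ canonical sets. For each of their groups $B$ with $a_B\ge h_\lambda+2^s-1$, form the *piece*
$$\{(i,t)\in U_h^+:\ i\in B,\ t<e_i+2^{s+1}-1\}.$$
Let $W_h^+$ be the union of all pieces. It is determined by the quantiles of $O_d(K\ell)$ canonical sets, so listing it takes $r\cdot\mathrm{plog}$ labels.

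**Proof of (a).** Let $(i,t)\in P_h\setminus Z_0$, with $i$ assigned to $\lambda$. Choose $s$ with $2^s-1\le t-e_i<2^{s+1}-1$. Then $i\in R_{\lambda,s}$, so $i$ lies in a canonical set $M$ of its decomposition. Since $M$ does not hide $(i,t)$, some group $B\ni i$ has
$$a_B\ge t+\lambda(x_i)\ge h_\lambda+2^s-1.$$
The corresponding piece contains $(i,t)$.

**Proof of (b).** A piece has at most $2^{s+1}|B|$ vertices. By (8), at least $\theta_B|B|/4$ of its indices have $\kappa_i\ge h_\lambda+2^s-1$, which means $y_i\ge e_i+2^s-1$. Each such index contributes $2^s$ positive vertices. So at least a $\beta/(8r)$ fraction of every piece is positive.

For each $s$, an index lies in at most one of the canonical sets used, and in $O_d(\ell)$ of its groups. Every vertex thus lies in $O_d(\ell^2)$ pieces. Summing over the pieces gives $|W_h^+|\le O_d(r\ell^2/\beta)\,|W_h^+\cap P_h|$. ∎

**Proof of Lemma 4.** If $w_h<k$, the survey is exact and reads at most $|W_h|\le kc_h$ labels. Otherwise, by Chernoff's bound for sampling without replacement, w.h.p. it stops after between $kc_h/2$ and $2kc_h$ steps. In both cases $w_h/2\le\hat w_h\le2w_h$.

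The members found form a uniform subset of all members. So w.h.p. every small side has at most $3\delta w_h$ members, and both sides of every balanced hub have at least $\delta w_h$ members.

(a) Suppose a small side has a member outside $C^*$. By (4), the opposite side lies in $C^*$. The small side has at most $3\delta/(1-3\delta)\le4\delta$ times as many members as the opposite side. Each vertex has at most $K$ hubs, so the small sides add at most $4\delta K\,\mathrm{opt}=4\gamma\,\mathrm{opt}$ vertices outside $C^*$.

By (4) again, each balanced hub has at least $\delta w_h$ members in $C^*$. Hence $\delta\sum_{h\text{ balanced}}w_h\le K\,\mathrm{opt}$, which is the second claim.

(b) Fix a balanced hub, and a set of at least $\delta^2w_h$ members on each side. If the marking probability is $1$, some pair between the two sets is marked. Otherwise the marking probability is at least $k/(2w_h)$, and no pair is marked with probability at most $\exp(-k\delta^4w_h/2)$.

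There are at most $2^{w_h}$ choices of the two sets, and $k\delta^4\ge c_0\ell$. So w.h.p. every choice has a marked pair. If both sides had at least $\delta^2w_h$ members outside $Z\cup C$, such a pair would be an uncovered edge of $G$.

(c) The cost of a survey was bounded above. In a balanced hub $c_h\ge1$. A candidate lies in at most $2kc_h$ marked pairs in expectation, and a member has at most $2k$ marked member partners in expectation. By Chernoff's bound, w.h.p. none of these counts exceeds twice its bound. A vertex has at most $K$ hubs, which gives the degree bound. ∎

The last proof uses two published results.

**Fact 1** (Hopcroft and Karp, 1973). *Suppose a matching has no augmenting path shorter than $2j-1$. After augmenting along a maximal vertex-disjoint family of augmenting paths of length $2j-1$, it has none shorter than $2j+1$.*

**Fact 2** (Yoshida, Yamamoto and Ito, 2012; see also Mahabadi and Tarnawski, 2026, Theorem 3.1(i)). *Order the vertices of a graph uniformly at random. The recursive oracle for the greedy maximal independent set, called at a vertex, calls itself on the earlier neighbors in order and stops when one of them is in the set. If the oracle is started once from every vertex, each fixed edge is traversed $O(1)$ times in expectation.*

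**Proof of Lemma 5.** Let $g=\lceil1/\gamma\rceil$ and $\mathsf M_0=\emptyset$. For $j=1,\dots,g$, form the intersection graph of the augmenting paths of $\mathsf M_{j-1}$ of length $2j-1$. Take its greedy maximal independent set under an independent random order $\pi_j$, and augment along those paths to obtain $\mathsf M_j$. By Fact 1, $\mathsf M_g$ has no augmenting path of length at most $2g-1$.

*The cover.* Let $A$ be the left part of $G$, and $A_0$ its unmatched vertices. For $j=1,\dots,g$, let $B_j$ consist of the neighbors of $A_{j-1}$ outside $B_1\cup\dots\cup B_{j-1}$, and let $A_j$ be their partners in $\mathsf M_g$. Every vertex of $B_j$ is matched, since otherwise there would be an augmenting path of length $2j-1$.

For a uniform $s\in[g]$, the set
$$C_0=\big(A\setminus(A_0\cup\dots\cup A_{s-1})\big)\cup B_1\cup\dots\cup B_s$$
is a vertex cover of size $|\mathsf M_g|+|B_s|$. The sets $B_j$ are disjoint and matched, so $\mathbb E|C_0|\le(1+1/g)|\mathsf M_g|\le(1+\gamma)\tau$.

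*Counting inspections.* A *level-$j$ call* at $v$ returns its partner in $\mathsf M_j$, if any. Membership of $v$ in $C_0$ is decided by level-$g$ calls at all vertices within distance $2g$ of $v$.

For $j\ge1$, a level-$j$ call lists the relevant paths through $v$ and starts the oracle of Fact 2 from each. Listing the paths through a vertex, or the paths meeting a given path, uses level-$(j-1)$ calls at all vertices within distance $2j$ of it. Neighbor lists are inspected only at vertices that receive a call.

Fix $\pi_1,\dots,\pi_{j-1}$ and make one level-$j$ call at every vertex. Each path is then a starting point $2j$ times, and the intersection graph has degree $\Delta^{O(g)}$. By Fact 2, each path is visited $\Delta^{O(g)}$ times in expectation over $\pi_j$. So each vertex receives $\Delta^{O(g)}$ level-$(j-1)$ calls in expectation.

Now make one membership call at every vertex. Let $b_j$ be the largest expected number of level-$j$ calls at a vertex, conditional on $\pi_1,\dots,\pi_j$, with the maximum taken over vertices and over these orders. Then $b_g\le\Delta^{O(g)}$. The behavior of a level-$j$ call is determined by $\pi_1,\dots,\pi_j$. Averaging first over the later orders and then over $\pi_j$ therefore gives $b_{j-1}\le\Delta^{O(g)}b_j$. Hence each list is inspected at most $T_0=\Delta^{O(g^2)}$ times in expectation.

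*Truncation.* Put $T=\lceil(\Delta+1)T_0/\gamma\rceil$. If the call at $v$ would inspect more than $T$ lists, stop it and add $v$ to the cover. Let $C$ be the resulting cover.

Calls at isolated vertices inspect only their own lists and are never stopped. Other calls inspect only nonisolated vertices, of which there are at most $(\Delta+1)\tau$. The expected number of stopped calls is therefore at most $(\Delta+1)\tau T_0/T\le\gamma\tau$. Thus $\mathbb E|C|\le(1+2\gamma)\tau$. Property (a) holds by construction, and (b) holds because stopping a call only removes inspections. ∎
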